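# Separating White-Box from Black-Box Audits of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor who wants to know how a model behaves can query it or ask for its weights. We show that the weights can be decisively more useful. This holds even when the question concerns only input–output behavior and the auditor must be right on every network, including obfuscated ones.

Assuming only one-way functions, we construct a concept class into which every ReLU network can be distilled near-optimally, in polynomial time, from its weights. The weights therefore reveal how well the class can imitate the network, while queries do no better than a fixed guess. The assumption is necessary for such an average-case separation, and the gap is the largest possible.

For exact yes/no questions, we refute the Black-Box Hypothesis of Barak et al. (2001), assuming indistinguishability obfuscation and fully homomorphic encryption. Our constructions reverse the roles in the backdoor attack of Kalavasis et al. (2024): the auditor runs the backdoored program, and the audited model supplies its trigger.

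## 1 Introduction

Many evaluations of machine learning models are run through an API. Casper et al. [CES+24] argue that rigorous audits need more than this, including access to the weights. Developers have reasons to refuse, since weights are valuable and can expose training data.

Consider a regulator that must approve a medical triage model. The regulator cares only about what the model does: how often it errs, whether it treats groups alike, and how closely a rule from an approved list can imitate it. The vendor offers unlimited queries, arguing that a question about inputs and outputs can be answered from inputs and outputs. It adds that the weights would be useless anyway, because it may retrain, compress or obfuscate the network before handing it over. The dispute comes down to this question:

> *Can some question about a model's behavior be answered efficiently from the weights of every model, but not from queries?*

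For exact yes/no questions, Barak et al. [BGI+01] formulated the negative answer as a conjecture, now called the *Black-Box Hypothesis*. They refuted the variant in which the auditor is promised that the model computes a function from a special family. A regulator has no such promise, and they left that case open. Impagliazzo et al. [IKK+17] conjectured that the hypothesis fails only if circuit satisfiability is easy, and proved this for several kinds of counterexample.

**Backdoors & Obfuscation.** Work on undetectable backdoors appears to support the vendor. Kalavasis et al. [KKO+24] add to a network a branch that fires on a preimage of a pseudorandom string. If the string is replaced by a truly random one, the branch never fires, and obfuscation hides that it exists. The weights then do not reveal the backdoor.

**Our Contribution.** We use a hidden branch of this kind to answer the question positively. The branch fires when it is shown an encryption of the model's output on a secret input. Any implementation of the model lets the auditor produce that encryption, but an API does not. Once fired, the branch releases enough information to check the audit's conclusion, which removes the need for a promise.

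### 1.1 Our Results

**Statistical Audits.** Quantities such as accuracy move little when a model is changed on few inputs. We call $\Phi$ a *behavioral score* if $|\Phi(N)-\Phi(N')|\le\|N-N'\|_1$ for all networks $N,N':[0,1]^d\to[0,1]$. A basic example is the best agreement between $N$ and a member of a concept class. Finding a near-best member is the task of agnostically distilling $N$ into the class.

**Theorem 1.1** (Informal, see Theorem 4.1). *If one-way functions exist, there is a concept class whose best-agreement score $\Phi\in[1/2,1]$ has the following properties.*

1. *From the weights of any network, one can compute $\Phi$ and find a best concept, up to inverse-polynomial error, in polynomial time.*
2. *With queries, no efficient auditor can distinguish networks with $\Phi\approx1$ from networks with $\Phi\approx1/2$. The class is not even weakly learnable with membership queries.*

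The hard networks are efficiently samplable. For samplable networks, one-way functions are necessary and no behavioral score has a larger gap (Proposition 5.1).

**Secrets That Survive Distillation.** The main step behind Theorem 1.1 is the following.

**Theorem 1.2** (Informal, see Theorem 3.4). *If one-way functions exist, any message can be embedded in a binary classifier so that queries reveal nothing about it. Yet from any model with accuracy $1/2+1/\mathrm{poly}$ against that classifier on uniform inputs, one can efficiently compute a short list containing the message.*

**Exact Audits.** A *behavioral property* is a yes/no property that depends only on the function computed. The Black-Box Hypothesis says that if such a property is efficiently decidable from a circuit, then it is efficiently decidable from queries and the circuit's size.

**Theorem 1.3** (Informal, see Theorem 4.2). *If indistinguishability obfuscation (iO) and fully homomorphic encryption (FHE) exist, the Black-Box Hypothesis is false, both for Boolean circuits and for ReLU networks with real-valued queries.*

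| | The auditor must handle | Assumption |
|---|---|---|
| [BGI+01] | exact copies of a special family | one-way functions |
| [BP13] | copies that may abstain but never err | one-way functions |
| [BP13] | copies that may err | trapdoor permutations |
| **Theorem 1.1** | **every network** (numerical score) | one-way functions |
| **Theorem 1.3** | **every network** (exact answer) | iO and FHE |

*Table 1: Separations between access to code and access to queries.*

**Conclusion & Open Questions.** Query access cannot replace weight access in general, even for questions about behavior alone. Our scores and properties are built for this purpose, and we make no claim about any audit in current use. Three questions remain. Is there a separation for a natural concept class? Does Theorem 1.3 follow from one-way functions? In Theorem 1.1 the inverse-polynomial error is arbitrary but fixed before the class is chosen; can one class serve all such errors under the same assumption?

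### 1.2 Related Work

**Comparison with [KKO+24].** We take from that work the branch guarded by a pseudorandom string and hidden by iO, a device that goes back to Sahai and Waters [SW14]. We also follow it in binding a trigger to one input so that it cannot be reused, and in passing between networks and circuits. Our conversion to networks has one extra duty: real-valued queries must leak nothing beyond Boolean ones.

**Comparison with [BGI+01, BP13].** Lemma 3.2 is the construction of Barak et al. We include a proof because we need extraction for every key. Bitansky and Paneth [BP13] made such constructions tolerate errors using trapdoor permutations. From one-way functions they handled abstentions only. Theorem 1.2 handles errors from one-way functions.

Correcting an approximate program by hiding queries inside a secure computation is an idea of [BP13, BV16]. Our version combines multi-oracle instance hiding [BF90], simultaneous-message protocols [FKN94], and coins derived from a commitment [CGGM00]. Our amplification step follows [GL89, IJKW10], with an entropy argument in the style of [Raz98].

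**Homomorphic trapdoors.** Using a program's code to open an obfuscated test appears in [BM14]. Doing so under FHE appears in [BKP19, AL21, ABDS21], and Lemma 3.1 is a form of that technique. What we add for Theorem 1.3 is a certificate of the gadget's validity, stored behind the trigger itself. We know of no earlier refutation of the hypothesis under assumptions that make satisfiability hard.

**Other related works.** Dwork et al. [DKR+21] distinguish auditors with oracle access from auditors with code access. Yan and Zhang [YZ22] study query-based fairness audits. Boix-Adserà [Boi24] formalizes distillation and distills networks into decision trees under a hypothesis on their internal representations. Our algorithm needs no hypothesis on the network. Estimating distance to a class by queries is the problem studied in [PRR06]. Limits of white-box inspection are shown in [GKVZ22, CHLX24, BRV26, DMDS26].

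## 2 Preliminaries

The security parameter is $\lambda$, and $\mathsf{negl}(\lambda)$ stands for $\lambda^{-\omega(1)}$. Adversaries, including black-box auditors, are polynomial-size circuit families. All algorithms we construct are uniform.

### 2.1 Computational Indistinguishability

**Definition 2.1.** Two ensembles of strings are *indistinguishable* if every adversary's acceptance probabilities on them differ by $\mathsf{negl}(\lambda)$. Two ensembles of functions are *query-indistinguishable* if the same holds for adversaries with adaptive oracle access.

### 2.2 Networks and Audits

A *network* is a feedforward ReLU network with rational parameters, inputs in $[0,1]^d$, and output clipped to $[0,1]$. Its size is its description length, which is at least $d$. We read $N(z)$ as the probability of label 1. A query at a rational point returns the exact value. Whenever we compare two ensembles, we pad them to the same size.

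Write $\lfloor z\rceil\in\{0,1\}^d$ for coordinatewise rounding. Let $\bar N(x)$ be the average of $N$ over the cell $\{z:\lfloor z\rceil=x\}$.

**Definition 2.2** (Agreement). A *concept* is a function $c:\{0,1\}^d\to\{0,\frac12,1\}$, where the value $\frac12$ means a fair coin. Its agreement with $N$ is
$$\mathrm{agr}(N,c)=\tfrac12+\tfrac12\,\mathbb E_x\big[(2\bar N(x)-1)(2c(x)-1)\big].$$

This is the probability that $N$ and $c$ give the same label to a uniform input. It is 1-Lipschitz in $\|N\|_1$, so its maximum over any class is a behavioral score.

For a possibly randomized Boolean circuit $H$ and a Boolean function $f$, put $\mathrm{corr}(H,f)=2\Pr[H(x)=f(x)]-1$, with $x$ uniform.

### 2.3 Cryptography

**Assumption 2.3.** One-way functions exist.

This assumption gives the following primitives.

- Pseudorandom generators (PRGs) of any polynomial stretch, and pseudorandom functions (PRFs) with $\lambda$-bit keys [HILL99, GGM86].
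- Pseudorandom permutations of $\{0,1\}^{2\lambda}$, which are permutations for every key [LR88].
- Garbled circuits [Yao86, AIK06]. From a circuit $\Gamma$ and $\lambda$ coins one computes a string $\tilde\Gamma$ and two labels for each input bit. For all coins and inputs $v$, one can compute $\Gamma(v)$ from $\tilde\Gamma$ and the labels selected by $v$. For every fixed $\Gamma$ and $v$, these data are indistinguishable from the output of an efficient simulator given only $\Gamma(v)$ and the *shape* of $\Gamma$ (its size, input length and output length).

The next two assumptions are used only for exact audits.

**Assumption 2.4** (iO). There is an efficient randomized algorithm $i\mathcal O$ that always maps a circuit to an equivalent one. Its outputs on equivalent circuits of the same polynomial size are indistinguishable.

**Assumption 2.5** (FHE). There is a semantically secure public-key encryption scheme with a deterministic polynomial-time algorithm $\mathsf{Eval}$ as follows. For every key pair, every encryption $\mathsf{ct}$ of a string $x$, and every one-output circuit $C$ of any size, $\mathsf{Eval}(pk,C,\mathsf{ct})$ has a fixed length $\mathrm{poly}(\lambda)$ and decrypts to $C(x)$.

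For constructions, see [JLS21] for iO and [Gen09, BV11] for FHE. The latter rests on lattice assumptions with circular security.

**Theorem 2.6** ([GL89]). *Suppose a randomized oracle $B$ satisfies $\Pr[B(r)=\langle r,v\rangle \bmod 2]\ge\frac12+\gamma$ for uniform $r\in\{0,1\}^M$. An algorithm with access to $B$ outputs $v$ with probability $\Omega(\gamma^2/M)$ in time $\mathrm{poly}(M/\gamma)$.*

## 3 Overview of Our Approach and Technical Tools

Both separations start from a model that returns a secret string on a secret input. The model also publishes an encryption of that input, together with a backdoored program that fires on encryptions of the secret string. An auditor with the weights runs the model under encryption and fires the backdoor.

**Exact audits.** The backdoor leads the auditor to the coins that generated the whole gadget. These coins certify a "yes" answer. We define the property so that failing to obtain them implies a "no" answer.

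**Statistical audits.** Here we want the backdoor to release the key of a concept, so that the auditor can measure agreement by sampling. There are two obstacles.

First, a trigger occupies a negligible set of inputs, so a network can drop it at no cost in accuracy. Tool #2 spreads the trigger over the whole domain.

Second, releasing a key through machinery protected by that same key is circular, and we cannot prove it secure from one-way functions. We instead cut the domain into $L$ levels and let each level release only the keys of lower levels. The auditor then loses one level, which is a $1/L$ fraction of the domain.

### 3.1 Tool #1: A Backdoor Triggered by Code

The first version packs the gadget into a short public string. Parse a string $w$ of suitable polynomial length $R(\lambda)$ as $y(w),x(w)\in\{0,1\}^\lambda$, in that order, followed by separate coins for key generation, encryption and obfuscation. Generate FHE keys $(pk,sk)$, put $\bar y=\mathsf{PRG}(y(w))\in\{0,1\}^{2\lambda}$, and define
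$$P(e_1,\dots,e_\lambda)=\begin{cases}x(w)&\text{if }\mathsf{PRG}\big(\mathsf{Dec}_{sk}(e_1),\dots,\mathsf{Dec}_{sk}(e_\lambda)\big)=\bar y,\\0^\lambda&\text{otherwise.}\end{cases}$$
Pad $P$ to a size depending only on $\lambda$, and let
$$\mathsf{Hint}(w)=\big(pk,\ \mathsf{Enc}_{pk}(x(w)),\ i\mathcal O(P)\big).$$

**Lemma 3.1** (Public Hint). *Under Assumptions 2.3–2.5, there is a deterministic polynomial-time algorithm $\mathsf{Find}$ such that:*

1. *For every $w$ and every circuit $C$ with $C(x(w))=y(w)$, we have $\mathsf{Find}(\mathsf{Hint}(w),C)=x(w)$.*
2. *For uniform $w$, every adversary given $\mathsf{Hint}(w)$ outputs $x(w)$ with negligible probability.*

The second version needs only one-way functions, because the model performs the encrypted operations itself. Its key $\kappa\in\{0,1\}^{4\lambda}$ consists of $\alpha,\beta\in\{0,1\}^\lambda$ and keys for PRFs $F_1$ (one output bit) and $F_2$ ($\lambda$ output bits). A ciphertext $(\nu,e)$ decrypts to $e\oplus F_1(\nu)$. On input $u$, the model encrypts a bit $b$ as $(F_2(u),\,b\oplus F_1(F_2(u)))$.

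For a message $m$, define $G_{\kappa,m}$ on $n=2+\lambda(\lambda+1)$ bits. The first two bits select a mode, and all outputs are padded to one length.

- **Trigger.** Given $x\in\{0,1\}^\lambda$, return $\beta$ if $x=\alpha$, and zero otherwise.
- **Load.** Given $i\in[\lambda]$, return an encryption of $\alpha_i$.
- **Gate.** Given two ciphertexts, return an encryption of the NAND of their plaintexts.
- **Release.** Given $\lambda$ ciphertexts, return $m$ if they decrypt to $\beta$, and zero otherwise.

**Lemma 3.2** (after [BGI+01]). *Under Assumption 2.3:*

1. *A deterministic polynomial-time algorithm $\mathsf{Open}$ outputs $m$ from any circuit computing $G_{\kappa,m}$, for every $\kappa$ and $m$.*
2. *For messages $m,m'$ of the same polynomial length and uniform $\kappa$, the functions $G_{\kappa,m}$ and $G_{\kappa,m'}$ are query-indistinguishable.*

Both lemmas are proved in Appendix A.

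### 3.2 Tool #2: Spreading the Backdoor over All Inputs

We want to recover $G(u)$, for any $u$, from queries that are individually uniform. Split $u=a_0\oplus a_1$ and garble the circuit $\Gamma(a_0,a_1)=G(a_0\oplus a_1)$. One query can then fetch the labels of $a_0$, and another the labels of $a_1$.

The danger is that an adversary obtains labels for many shares under one garbling. We prevent this by binding each garbling to its shares with tags that the model issues. A tag is a secret permutation applied to a random salt. It is therefore exactly uniform, yet an adversary cannot reproduce it for a different share.

Formally, the key $\kappa'\in\{0,1\}^{2\lambda}$ specifies PRFs $F_3,F_4$. For $b\in\{0,1\}$ and $a\in\{0,1\}^n$, let $\pi_{b,a}$ be the pseudorandom permutation with key $F_4(b,a)$. The function $W=W[G,\kappa']$ takes an input $(b,a,\sigma,t)$ with $\sigma,t\in\{0,1\}^{2\lambda}$ and does the following.

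1. Set $t_b=\pi_{b,a}(\sigma)$ and $t_{1-b}=t$. We call $(t_0,t_1)$ the *session*.
2. Garble $\Gamma$ with coins $F_3(t_0,t_1)$.
3. Output $t_b$, the garbled circuit, and the labels for the value $a$ in input block $b$.

**Lemma 3.3** (Spreading). *Under Assumption 2.3, there is an efficient randomized three-query algorithm $\mathsf{Read}$ such that:*

1. *For every $G,\kappa',u$, we always have $\mathsf{Read}^W(u)=G(u)$, and each query is uniform on the domain of $W$.*
2. *If two ensembles $G,G'$ of polynomial-size circuits with the same shape are query-indistinguishable, so are $W[G,\kappa']$ and $W[G',\kappa']$, for independent uniform $\kappa'$.*

To obtain a binary classifier, take $W$ built from $G_{\kappa,m}$ and put $k=\lambda^2$. From now on $\kappa\in\{0,1\}^{6\lambda}$ includes $\kappa'$. Define
$$f_{\kappa,m}(\omega_1,\dots,\omega_k,r)=\big\langle r,\ W(\omega_1)\,\|\cdots\|\,W(\omega_k)\big\rangle \bmod 2 .$$

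**Theorem 3.4** (Secrets Survive Distillation). *Under Assumption 2.3, fix a polynomial message length. For all large $\lambda$:*

1. ***Hiding.*** *For any messages $m,m'$ and uniform $\kappa$, the functions $f_{\kappa,m}$ and $f_{\kappa,m'}$ are query-indistinguishable.*
2. ***Extraction.*** *An algorithm $\mathsf{Extract}(H,\varepsilon)$ outputs a list in time $\mathrm{poly}(|H|,\lambda,1/\varepsilon)$. For every $\kappa,m$, every $\varepsilon\ge2^{-\sqrt\lambda}$ and every randomized circuit $H$ with $\mathrm{corr}(H,f_{\kappa,m})\ge\varepsilon$, the list contains $m$ with probability at least $0.99$.*
3. ***Distance.*** *If $m\ne m'$, then $0\le\mathrm{corr}(f_{\kappa,m},f_{\tilde\kappa,m'})\le(2/3)^k$ for all keys $\kappa,\tilde\kappa$.*

The proofs are in Appendix B.

### 3.3 Tool #3: Between Circuits and Networks without Leakage

For $g:\{0,1\}^d\to\{0,1\}$, define
$$\hat g(z)=g(\lfloor z\rceil)\,\psi(z),\qquad \psi(z)=\mathrm{clip}\big(2^d\min_i|2z_i-1|-1\big),$$
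where $\mathrm{clip}$ truncates to $[0,1]$. The function $\hat g$ equals $g$ on Boolean points. It equals $g(\lfloor z\rceil)$ outside a set of measure $d2^{1-d}$. One query to $g$ answers any query to $\hat g$, so query-indistinguishability carries over.

**Lemma 3.5** (Conversions). *The following can be built in polynomial time.*

1. *From a circuit for $g$, a network computing $\hat g$ exactly.*
2. *From a network $N$, a circuit for $x\mapsto\mathbb 1[N(x)\ge\frac12]$ on $\{0,1\}^d$.*
3. *From a network $N$, a randomized circuit $H_N$ with $|\Pr[H_N(x)=1]-\bar N(x)|\le2^{-d}$ for all $x$.*

The proof is in Appendix C.

## 4 Our Main Results

### 4.1 Statistical Audits and Distillation

Fix a constant $\tau\ge1$. Use Theorem 3.4 with messages of length $\lambda+1$, and let $d_0(\lambda)$ be the input length of $f_{\kappa,m}$, padded to be strictly increasing. Put
$$\ell=\lceil\tau\log_2(2d_0)\rceil+2,\qquad L=2^\ell,\qquad d=\ell+d_0 .$$
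Then $L=\mathrm{poly}(\lambda)$, and $L\ge4d^\tau$ for large $\lambda$. We read an input as a pair $(j,x)$, with level $j\in[L]$ and $x\in\{0,1\}^{d_0}$.

1. **Chain the keys.** Take a PRG from $\lambda$ to $7\lambda$ bits. Given $i\in\{0,\dots,L\}$ and a seed $s_i$, define $(s_{j-1},\kappa_j)=\mathsf{PRG}(s_j)$ for $j=i,\dots,1$.
2. **Define the class.** Let $\mathcal C_d$ consist of the concepts
$$c_{i,s_i}(j,x)=\begin{cases}f_{\kappa_j,\,1\|s_{j-1}}(x)&j\le i,\\ 1/2&j>i.\end{cases}$$
In all other dimensions, and for small $\lambda$, let $\mathcal C_d$ contain only the constant $1/2$.
3. **Define the score.** Put $\Phi(N)=\max_{c\in\mathcal C_d}\mathrm{agr}(N,c)$.
4. **Define the hard networks.** Let $g_1=c_{L,s_L}$ for uniform $s_L$. Let $g_0(j,x)=f_{\kappa_j,0^{\lambda+1}}(x)$ for independent uniform keys $\kappa_j$. Let $N_0,N_1$ be the networks for $\hat g_0,\hat g_1$.

**Theorem 4.1** (Statistical Separation). *Under Assumption 2.3, for every constant $\tau\ge1$:*

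1. *There is a polynomial-time algorithm that takes any network $N$ and, with probability at least $2/3$, outputs a number within $d^{-\tau}$ of $\Phi(N)$ and a concept $c\in\mathcal C_d$ with $\mathrm{agr}(N,c)\ge\Phi(N)-d^{-\tau}$.*
2. *We always have $\Phi(N_1)\ge1-\mathsf{negl}(\lambda)$ and $\Phi(N_0)\le\frac12+\mathsf{negl}(\lambda)$. The ensembles $N_0$ and $N_1$ are query-indistinguishable.*
3. *For every inverse polynomial $\gamma$, an adversary querying $N_1$ outputs a network $N'$ with $\mathrm{agr}(N',g_1)\ge\frac12+\gamma$ with only negligible probability.*

The fixed guess $3/4$ is always within $1/4$ of $\Phi$. By item 2, no efficient black-box auditor achieves any smaller constant error with probability $2/3$. The proof is in Appendix D.1.

### 4.2 Exact Audits

Let $M(\lambda)$ be a polynomial exceeding both $R(\lambda)$ and the length of a hint. Consider Boolean functions $f(b,x,i)$ on $2\lambda+1$ bits, where $b$ is a bit, $x\in\{0,1\}^\lambda$ and $i\in[2^\lambda]$. Assume $M\le2^\lambda$. Functions of any other input length do not have the property below.

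1. **Read the function as a table.** Put $\mathrm{row}_f(b,x)=(f(b,x,1),\dots,f(b,x,M))$. Shorter strings are padded with zeros.
2. **Define the property.** Say that $f\in\mathcal P$ if there is a $w$ with
$$\mathrm{row}_f(0,0^\lambda)=\mathsf{Hint}(w)\qquad\text{and}\qquad\mathrm{row}_f(1,x(w))=w\|1.\tag{4.1}$$
A network has the property if $x\mapsto\mathbb 1[N(x)\ge\frac12]$ does.
3. **Define the hard functions.** Draw $w$ uniformly. Let $f_1$ contain the two rows in (4.1) and be zero elsewhere. Let $f_0$ contain only the first row.

**Theorem 4.2** (The Black-Box Hypothesis Is False). *Under Assumptions 2.3–2.5:*

1. *The behavioral property $\mathcal P$ is decidable in deterministic polynomial time on all circuits and all networks.*
2. *We always have $f_1\in\mathcal P$ and $f_0\notin\mathcal P$. Both have polynomial-size circuits, and they are query-indistinguishable. The same holds for the networks computing $\hat f_1$ and $\hat f_0$.*

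The proof is in Appendix D.2.

## 5 Limits of the Separation

Theorem 4.1 is optimal in both its gap and its assumption.

**Proposition 5.1.** *Let $\Phi$ be any behavioral score. Let $N_0,N_1$ be efficiently samplable, query-indistinguishable ensembles of networks in the same dimension.*

1. *We have $|\mathbb E\,\Phi(N_1)-\mathbb E\,\Phi(N_0)|\le\frac12+\mathsf{negl}(\lambda)$.*
2. *If $\Phi(N_1)-\Phi(N_0)\ge\gamma$ for a constant $\gamma>0$ and all pairs of outcomes, then one-way functions exist.*

The proof is in Appendix E.

Our results are consistent with [KKO+24], whose backdoors remain undetectable. That work shows that a vendor can hide some behavior from an auditor who holds the weights. Ours shows that other behavior, invisible to queries, cannot be hidden from that auditor by any efficient implementation.

## A Proofs of Section 3.1

### A.1 Proof of Lemma 3.1

**Item 1.** The algorithm $\mathsf{Find}$ applies $\mathsf{Eval}$ to each output bit of $C$ and the ciphertext in the hint. It feeds the results to the obfuscated program. They decrypt to $C(x(w))=y(w)$, so the program returns $x(w)$. This holds for every $w$ because both primitives are perfectly correct.

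We stop $\mathsf{Find}$ after the polynomial time needed on valid hints. If it times out or cannot parse its input, it returns $0^\lambda$.

**Item 2.** We change the experiment three times. In each step the reduction knows $x(w)$ and can check whether the adversary outputs it. The success probability therefore changes negligibly.

1. Replace $\bar y$ by a uniform string. This is justified by PRG security, since $y(w)$ enters the hint only through $\bar y$.
2. Except with probability $2^{-\lambda}$, the string $\bar y$ now lies outside the range of the PRG, and $P$ is identically zero. By iO security, replace $P$ by a zero circuit of the same size.
3. The secret key is no longer used. By semantic security, encrypt $0^\lambda$ in place of $x(w)$.

The hint is now independent of $x(w)$, so the adversary succeeds with probability $2^{-\lambda}$. ∎

### A.2 Proof of Lemma 3.2

**Item 1.** Restrict the given circuit to Trigger mode and write the result with NAND gates only. Constants can be built from an input wire, since $\mathrm{NAND}(a,\mathrm{NAND}(a,a))=1$. The restricted circuit maps $\alpha$ to $\beta$.

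Use Load mode to get encryptions of the bits of $\alpha$. Use Gate mode to evaluate the restricted circuit on them, one gate at a time. The resulting ciphertexts decrypt to $\beta$, so Release mode returns $m$. Every step is correct for every key.

**Item 2.** Let $G^-$ be $G_{\kappa,m}$ with Trigger and Release always returning zero. It does not depend on $m$, so it suffices to show that it is query-indistinguishable from $G_{\kappa,m}$.

The two oracles agree until the adversary submits $\alpha$ in Trigger mode or encryptions of $\beta$ in Release mode. We bound these events for an adversary making $q$ distinct queries to $G^-$.

The string $\beta$ is independent of the adversary's view and of $F_1$. The second event therefore has probability at most $q2^{-\lambda}$.

For the first event, replace $F_1,F_2$ by random functions, at negligible cost. Each Load or Gate answer now has a fresh uniform nonce $F_2(u)$. Its masking bit is also fresh, unless the nonce is one of the at most $3q$ points where $F_1$ has already been evaluated. So, up to statistical distance $3q^22^{-\lambda}$, these answers are uniform and independent of $\alpha$. The first event thus has probability at most $(q+3q^2)2^{-\lambda}+\mathsf{negl}(\lambda)$. ∎

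## B Proofs of Section 3.2

### B.1 Proof of Lemma 3.3

**Item 1.** On input $u$, draw uniform $b,a_0,\sigma_0,\sigma_1,t^*$. Put $a_1=u\oplus a_0$ and $b'=1-b$. Make three queries:

1. $(b,a_b,\sigma_b,t^*)$, which returns the tag $t_b$;
2. $(b',a_{b'},\sigma_{b'},t_b)$, which returns $t_{b'}$, a garbled circuit and the labels of $a_{b'}$;
3. $(b,a_b,\sigma_b,t_{b'})$, which returns the labels of $a_b$.

The last two queries belong to the same session. Evaluating the garbled circuit gives $G(a_0\oplus a_1)=G(u)$.

The first query is uniform by construction. In the second, $(b',a_{b'},\sigma_{b'})$ is uniform. Given these values, $a_b$ is fixed and $\sigma_b$ is still uniform, so $t_b=\pi_{b,a_b}(\sigma_b)$ is uniform. The third query is symmetric. This uses only that each $\pi_{b,a}$ is a permutation.

**Item 2.** We show that $W$ can be simulated with oracle access to $G$. Consider an adversary making $q$ queries. Since $\kappa'$ is independent of $G$, we may replace the $\pi_{b,a}$ by independent random permutations and $F_3$ by a random function, at negligible cost. Sample all of them lazily.

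Halt if a newly sampled tag equals an earlier tag, or equals the last component of the current or an earlier query. This happens with probability at most $2q^2/(2^{2\lambda}-q)$.

When a tag $\pi_{b,a}(\sigma)$ is sampled, call $(b,a)$ its *owner*. As long as the experiment has not halted, each string has at most one owner. Moreover, a string that has appeared without an owner never gains one.

Consider the moment when a session $(t_0,t_1)$ first appears, after the current query's tag has been sampled. For each $b$, define $a_b^*=a$ if $t_b$ has owner $(b,a)$, and $a^*_b=0^n$ otherwise. Any query $(b,a,\sigma,t)$ in this session has $(b,a)$ as the owner of $t_b$. By the preceding paragraph, that owner was already assigned when the session first appeared, so $a=a_b^*$.

Thus each session reveals labels for at most one input $(a_0^*,a_1^*)$. That input is fixed before the session's garbling coins are drawn. One session at a time, replace the garbled circuit and these labels by the simulator's output on $G(a_0^*\oplus a_1^*)$. Each replacement is indistinguishable, by garbling security after fixing $G$ and the preceding history. There are at most $q$ sessions.

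The final experiment uses only the shape of $G$ and at most $q$ queries to it. The same holds for $G'$, and the claim follows. ∎

### B.2 Decoding a Direct Product

**Lemma B.1.** *Let $W$ be a function on strings of a fixed length. Let $k=\lambda^2$, $\eta=1/80$ and $\delta\ge e^{-\eta^2\lambda}$. Suppose a randomized circuit $D$ outputs $(W(\omega_1),\dots,W(\omega_k))$ with probability at least $\delta$ on uniform inputs.*

*There is an algorithm, running in time $\mathrm{poly}(|D|,1/\delta)$, that with probability at least $\delta/(2k)$ outputs a randomized circuit $A$ satisfying $\Pr[A(\omega)\ne W(\omega)]\le1/10$ for uniform $\omega$.*

*Proof.* Split the coordinates into $\lambda$ blocks of size $\lambda$. Let $E_i$ be the event that $D$ is correct on the first $i$ blocks. Since $\Pr[E_0]=1$ and $\Pr[E_\lambda]\ge\delta$, some $i<\lambda$ satisfies
$$\Pr[E_{i+1}\mid E_i]\ge\delta^{1/\lambda}\ge1-\eta^2.\tag{B.1}$$
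Put $E=E_i$, and let $\xi$ denote the inputs in the first $i$ blocks.

Conditioned on $E$, the inputs have density at most $1/\delta$ with respect to the uniform distribution $U$. Their relative entropy from $U$ is therefore at most $\eta^2\lambda$. The chain rule and subadditivity of entropy give
$$\sum_{v\in\text{block }i+1}\mathbb E_{\xi\mid E}\ \mathrm{KL}\big((\omega_v\mid\xi,E)\,\big\|\,U\big)\le\eta^2\lambda .$$
Choose $v$ whose term is at most $\eta^2$. By Pinsker's inequality, the law of $(\xi,\omega_v)$ given $E$ is within total variation $\eta$ of the law in which $\omega_v$ is replaced by an independent uniform input.

Define $A_\xi$ to store $\xi$ and its correct answers. On input $\omega$, it sets $\omega_v=\omega$, draws the remaining inputs afresh, and runs $D$. It repeats until the answers on $\xi$ match the stored ones, and then outputs the $v$-th answer. It gives up after $\lceil\ln(1/\eta)/(\eta\delta)\rceil$ trials.

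First let $(\xi,\omega)$ have the law of $(\xi,\omega_v)$ given $E$. There are three sources of error.

- With unlimited trials, the output is wrong with probability at most $\eta^2$, by (B.1).
- The pairs with $\Pr[E\mid\xi,\omega_v=\omega]<\eta\delta$ have conditional mass at most $\eta\delta/\Pr[E]\le\eta$.
- On every other pair, the circuit gives up with probability at most $\eta$.

Switching to uniform $\omega$ adds at most $\eta$, so the average error is at most $4\eta$. By Markov's inequality, $A_\xi$ has error at most $8\eta=1/10$ with probability at least $1/2$ over $\xi$ given $E$.

The algorithm guesses $v$, which determines $i$. It runs $D$ once on uniform inputs and stores the first $i$ blocks of inputs and answers. The guess is right with probability $1/k$, and $E$ occurs with probability at least $\delta$. ∎

### B.3 Proof of Theorem 3.4

**Hiding.** A query to $f_{\kappa,m}$ can be answered with $k$ queries to $W$. Apply Lemmas 3.2(2) and 3.3(2).

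**Extraction.** Suppose $\mathrm{corr}(H,f_{\kappa,m})\ge\varepsilon$.

1. For at least an $\varepsilon/2$ fraction of tuples $(\omega_1,\dots,\omega_k)$, the correlation over $r$ is at least $\varepsilon/2$. Theorem 2.6 gives a randomized circuit $D$ that computes all $k$ values of $W$ with probability $\delta=\varepsilon^3/\mathrm{poly}(\lambda)$. Since $\ln(1/\delta)=O(\sqrt\lambda)$, Lemma B.1 applies for large $\lambda$.
2. With probability at least $\delta/(2k)$, we obtain a circuit $A$ that errs on $W$ with probability at most $1/10$.
3. Fix $u$ and couple $\mathsf{Read}^A(u)$ with $\mathsf{Read}^W(u)$. They agree unless $A$ errs on one of the three uniform queries of the latter. So $\mathsf{Read}^A(u)=G_{\kappa,m}(u)$ with probability at least $7/10$, for every $u$.
4. Take the bitwise majority of $O(n)$ independent runs, which lowers the error to $2^{-n-1}$. Fix all coins at random. By a union bound over $u$, the resulting deterministic circuit computes $G_{\kappa,m}$ everywhere with probability at least $1/2$.
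5. Apply $\mathsf{Open}$ to this circuit.

One attempt outputs $m$ with probability at least $\delta/(4k)$. List the outputs of $\lceil20k/\delta\rceil$ independent attempts, each stopped after its polynomial time bound. The list misses $m$ with probability at most $e^{-5}<0.01$.

**Distance.** Let $G,G'$ and $W,W'$ be the functions underlying the two classifiers. We have $G\ne G'$, since otherwise $\mathsf{Open}$ would return both $m$ and $m'$ on one circuit. Pick $u$ with $G(u)\ne G'(u)$.

For every choice of coins, $\mathsf{Read}^W(u)\ne\mathsf{Read}^{W'}(u)$. So one of the three uniform queries of $\mathsf{Read}^W(u)$ always lands where $W$ and $W'$ differ. Hence $\Pr_\omega[W(\omega)\neq W'(\omega)]\ge1/3$. Averaging over $r$ first gives
$$\mathrm{corr}(f_{\kappa,m},f_{\tilde\kappa,m'})=\Pr_\omega[W(\omega)=W'(\omega)]^k\in\big[0,(2/3)^k\big].\qquad∎$$

## C Proof of Lemma 3.5

**Item 1.** Clipping, absolute values and minima are ReLU computations. Compute
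$$b_i=\mathrm{clip}\Big(\tfrac12\big(1+2^d(2z_i-1)\big)\Big).$$
Simulate the circuit on $b$ using $\mathrm{NAND}(p,q)=1-\mathrm{ReLU}(p+q-1)$, which keeps all values in $[0,1]$. Output the minimum of the result and $\psi(z)$.

If $\psi(z)=0$, the output is zero. Otherwise every $|2z_i-1|$ exceeds $2^{-d}$, so $b=\lfloor z\rceil$. The output is then $\min\{g(\lfloor z\rceil),\psi(z)\}=\hat g(z)$.

**Items 2 and 3.** On a fixed input, each neuron's value is a sum over active paths, and a path uses each parameter at most once. Its denominator therefore divides the product of all parameter and input denominators. Its magnitude is at most $2^{\mathrm{poly}(\text{size})}$, and the same bound holds for the Lipschitz constant of $N$.

So $N$ can be evaluated exactly in polynomial time, which gives item 2. For item 3, sample $z$ from a grid in the cell of $x$, with polynomially many bits per coordinate. Then output 1 with probability $N(z)$ rounded to $d+1$ bits. By the Lipschitz bound, a fine enough grid changes the average by at most $2^{-d-1}$. ∎

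## D Proofs of Section 4

### D.1 Proof of Theorem 4.1

**Item 1.** The claim is trivial when $\mathcal C_d$ contains only the constant $1/2$. Otherwise put $\varepsilon=1/L$.

For each level $j$, run $\mathsf{Extract}(H_N(j,\cdot),\varepsilon/2)$. For each listed message of the form $1\|s$, add the candidate $c_{j-1,s}$. Also add the constant $1/2$. Estimate every candidate's agreement with $N$ by sampling, so that with probability $0.99$ all estimates are within $\varepsilon$. Output the largest estimate and its concept. This takes polynomial time.

Let $c_{i,s_i}$ attain $\Phi(N)$, and let $s_j,\kappa_j$ be its seeds and keys. For $j\le i$ put
$$\rho_j=\mathbb E_x\big[(2\bar N(j,x)-1)(2f_{\kappa_j,1\|s_{j-1}}(x)-1)\big],\qquad\text{so that}\qquad \Phi(N)=\frac12+\frac1{2L}\sum_{j\le i}\rho_j .$$
If every $\rho_j<\varepsilon$, the constant concept is within $\varepsilon/2$ of optimal.

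Otherwise let $j$ be the largest level with $\rho_j\ge\varepsilon$. The circuit $H_N(j,\cdot)$ has correlation at least $\varepsilon-2^{1-d}\ge\varepsilon/2$ with that level's classifier. With probability $0.99$, extraction returns $1\|s_{j-1}$, making $c_{j-1,s_{j-1}}$ a candidate. This concept coincides with the optimum below level $j$ and equals $1/2$ from there on. Its loss is
$$\frac1{2L}\Big(\rho_j+\sum_{j<j'\le i}\rho_{j'}\Big)\le\frac1{2L}+\frac\varepsilon2=\varepsilon .$$

Every candidate belongs to $\mathcal C_d$. So, with probability at least $0.98$, the reported number lies in $[\Phi(N)-2\varepsilon,\Phi(N)+\varepsilon]$ and the reported concept is within $3\varepsilon$ of optimal. Finally, $3\varepsilon\le d^{-\tau}$.

**Item 2.** Since $g_1\in\mathcal C_d$, we have $\Phi(N_1)\ge1-d2^{1-d}$. Every message used in $\mathcal C_d$ begins with 1, and every message in $g_0$ begins with 0. Theorem 3.4(3) gives
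$$\Phi(N_0)\le\tfrac12+\tfrac12(2/3)^k+d2^{1-d}.$$

For indistinguishability, it suffices to compare $g_1$ with $g_0$. Define the hybrid $\mathcal H_j$ as follows. Levels above $j$ use independent uniform keys and the zero message. Levels up to $j$ are generated from a uniform seed $s_j$. Then $\mathcal H_L=g_1$ and $\mathcal H_0=g_0$.

In $\mathcal H_j$, the seed $s_j$ is used only through $\mathsf{PRG}(s_j)$, because no higher level carries it as a message. By PRG security, replace $(s_{j-1},\kappa_j)$ by independent uniform strings. Now $\kappa_j$ is used only at level $j$, and is independent of that level's message. By Theorem 3.4(1), replace the message by zero. The result is $\mathcal H_{j-1}$. There are $L=\mathrm{poly}(\lambda)$ steps, so the total advantage is negligible.

**Item 3.** Suppose an adversary succeeds with non-negligible probability. When it succeeds, its network has correlation at least $2\gamma$ with $g_1$ on some level. So for some fixed $j=j(\lambda)$, this happens on level $j$ with non-negligible probability. Running $\mathsf{Extract}$ there and choosing a random list entry outputs $s_{j-1}$ with non-negligible probability.

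The reductions from $\mathcal H_L$ down to $\mathcal H_{j-1}$ all know $s_{j-1}$ and can test this event. It therefore remains non-negligible in $\mathcal H_{j-1}$. There the oracle depends on the uniform seed $s_{j-1}$ at most through $\mathsf{PRG}(s_{j-1})$. So the adversary inverts the PRG, a contradiction. ∎

### D.2 Proof of Theorem 4.2

**Item 1.** Condition (4.1) mentions only values of $f$, so $\mathcal P$ is a behavioral property. By Lemma 3.5(2), it suffices to decide it for circuits. Given a circuit for $f$, proceed as follows.

1. Read the hint $h$ from $\mathrm{row}_f(0,0^\lambda)$.
2. Build the circuit $C$ that maps $x$ to the first $\lambda$ bits of $\mathrm{row}_f(1,x)$.
3. Compute $x'=\mathsf{Find}(h,C)$, and let $w'$ be the first $R$ bits of $\mathrm{row}_f(1,x')$.
4. Accept exactly when $w'$ satisfies (4.1).

This runs in polynomial time on every input. If it accepts, then $w'$ shows that $f\in\mathcal P$.

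Conversely, suppose some $w$ satisfies (4.1). Then $h=\mathsf{Hint}(w)$. Also $C(x(w))=y(w)$, because $w$ begins with $y(w)$. Lemma 3.1(1) gives $x'=x(w)$, whatever the size or structure of the given circuit. Hence $w'=w$ and the algorithm accepts.

**Item 2.** We have $f_1\in\mathcal P$ by construction. Every row $\mathrm{row}_{f_0}(1,x)$ is zero, whereas $w\|1$ never is, so $f_0\notin\mathcal P$. Each function is nonzero on at most $2M$ inputs and thus has a polynomial-size circuit.

The two functions differ only in row $(1,x(w))$. An adversary's advantage is therefore at most the probability that it queries this row while interacting with $f_0$. That interaction can be simulated from $\mathsf{Hint}(w)$ alone. If the probability were non-negligible, outputting the $x$-component of a random query would contradict Lemma 3.1(2).

The statement for networks follows from Section 3.3. ∎

## E Proof of Proposition 5.1

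As in Appendix C, choose a grid with polynomially many bits per coordinate. Make it fine enough that, for any two sampled networks, the grid average of $|N-N'|$ is within $2^{-\lambda}$ of $\|N-N'\|_1$.

**Item 1.** Given an oracle $N$, a distinguisher samples its own copy $N_1'$ of $N_1$ and a grid point $z$. It accepts with probability $|N(z)-N_1'(z)|$, up to negligible rounding. Query-indistinguishability gives
$$\mathbb E\|N_0-N_1'\|_1\le\mathbb E\|N_1-N_1'\|_1+\mathsf{negl}(\lambda).$$
For independent, identically distributed $X,X'\in[0,1]$,
$$\mathbb E|X-X'|=2\int_0^1\Pr[X\le t]\Pr[X>t]\,dt\le\tfrac12 .$$
Applying this at each input bounds $\mathbb E\|N_1-N_1'\|_1$ by $1/2$. The Lipschitz property of $\Phi$ now gives the claim.

**Item 2.** Any two outcomes $N_0,N_1$ satisfy $\|N_0-N_1\|_1\ge\gamma$. For large $\lambda$, they therefore differ on at least a $\gamma/2$ fraction of the grid.

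Suppose each sampler uses at most $p$ coins. Let $\mathcal D_b$ consist of $q=\lceil2(2p+\lambda)/\gamma\rceil$ uniform grid points, together with the values of $N_b$ on them. With probability at least $1-2^{2p}e^{-\gamma q/2}\ge1-2^{-\lambda}$, these points separate every outcome of $N_0$ from every outcome of $N_1$.

So $\mathcal D_0$ and $\mathcal D_1$ have statistical distance at least $1-2^{-\lambda}$. They are also efficiently samplable and computationally indistinguishable. Goldreich [Gol90] proved that any such pair of ensembles yields a pseudorandom generator, and hence a one-way function. ∎
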